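# Absorbable Edges and Exact Detection Rates for Latent Graphs under Additive Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each variable of a linear Gaussian DAG carries independent measurement error of unknown variance, an isolated independence query falls into one of two regimes. A marginal query is testable at the root-$n$ rate, while a conditional query is not identified. We ask what happens when the null hypothesis is a whole graph $G$, so that all queries must share one set of error variances. Call a set of added edges *absorbable* if adding it leaves the polynomial constraints on the observed covariance unchanged. For every DAG and every acyclic addition $F$, we prove that the generic detection threshold for the coefficients of $F$ is $n^{-1/(2m)}$, where $m$ is the size of the smallest non-absorbable subset of $F$. If there is no such subset, all sufficiently small alternatives coincide exactly with null distributions. In particular, a single missing edge is either detectable at the root-$n$ rate or locally invisible, and for a given vertex order at most $p-1$ missing edges are invisible. The threshold is attained by a test with finite-sample level that needs no signal-to-noise certificate, and a certificate satisfied with slack cannot improve it. The integer $m$ is computed from the graph by a minimum-cost flow, and every positive integer occurs.

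## 1 Introduction

Constraint-based causal discovery infers a graph from its missing edges, and measurement error makes those edges hard to recognize. Suppose a latent vector $\mathbf V^*\in\mathbb R^p$ follows a DAG, but the data are independent copies of
$$\mathbf V=\mathbf V^*+\boldsymbol\epsilon ,$$
with mutually independent error coordinates. Sajadi [1] organizes this problem into two regimes. Marginal independence survives the noise. Conditional independence does not, and it is tested by comparing a residual covariance with a leakage envelope derived from an external signal-to-noise ratio (SNR) certificate. That paper also observes that a positive envelope destroys power against local alternatives.

An envelope lets every query choose its own worst error variances, although the data have only one set of them. Changing a variance to explain one association can violate a constraint elsewhere in the graph. This suggests our question: *which weak edges remain detectable when the error variances must be chosen consistently, and at what rate?*

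The chain $1\to2\to3\to4$ shows that two regimes are not enough. A weak edge $1\to3$ can be reproduced exactly by changing the error variance of vertex 2 and refitting the chain. A weak edge $2\to4$ can be reproduced in the same way through vertex 3. If both are present, with coefficients $t_{13}$ and $t_{24}$, the observed covariances satisfy
$$\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}=\omega_1\omega_2\,t_{13}t_{24},\tag{1}$$
where $\omega_1,\omega_2$ are disturbance variances. The left side vanishes for every noisy chain. Two edges that are separately invisible therefore become detectable together, at size $n^{-1/4}$.

We determine this behavior for all DAGs. First, we show that a minimal non-absorbable set of edges moves the observed covariance away from the null model by an amount comparable to the product of its coefficients, each to the first power. Second, we deduce matching upper and lower detection thresholds for any set of added edges. Third, we compute the exponent in $O(p^4)$ operations from the graph alone. Fourth, we construct a graph with threshold $n^{-1/(2m)}$ for every $m\ge1$.

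Section 2 places these results in the literature. Section 3 states the rate theorems, Section 4 gives the algorithm, Section 5 gives examples, and Section 6 discusses scope. Appendix A contains the proofs.

## 2 Related Work and Methodological Positioning

**Linear causal error models.** The use of a latent chain to identify reliabilities goes back at least to Heise [2]. Zhang et al. [3] give sufficient conditions for identifying a DAG under measurement error, based on factor analysis or non-Gaussianity. Blom et al. [4] bound error variances from observed covariances. Dong et al. [5] and Sturma and Drton [6] give graphical conditions for parameter identification with general latent variables. These results concern identification, and do not determine detection rates as coefficients tend to zero.

**Local geometry and slow rates.** Rates of the form $n^{-1/(2m)}$ are familiar in models with singular information [7]. The closest earlier work is that of Evans [8], who links such rates to the order of contact between models and exhibits high-order contact among ancestral graph models. We use the same link. What is new here is the exact order of contact for every pair of nested DAGs under measurement error, and its equality with a count of edges. We know of no earlier result of this kind, even for one added edge.

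**Combinatorial tools.** Maximum flows are used for identification in [9], and Jacobian ranks in [10]. Our evaluation of minors follows the Cauchy–Binet argument behind trek separation [11]. We also use the Rado–Perfect theorem [12, 13] and the classical idea of encoding a choice of vectors by generic linear combinations [14]. The main new step is Lemma A.3. It shows that the earliest added edge creates no further obstruction when the error variance of its own tail has to change.

### 2.1 What Is and Is Not Being Tested

Our null hypothesis says that the latent law follows $G$, with all coefficients and variances unknown. This is generally narrower than one conditional independence statement. The results are therefore consistent with the non-identification example in [1], whose local form is recovered in Section 5.

## 3 The Hierarchy of Detection Rates

### 3.1 Observational Data Model and Absorbable Edges

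We identify a DAG $G$ on $[p]$ with its edge set and label vertices so that edges $k\to j$ have $k<j$. We call $k$ the *tail* and $j$ the *head*. Let $\mathcal N$ be the set of missing edges $k\to j$ with $k<j$, and let $F\subseteq\mathcal N$. Every acyclic addition has this form after relabeling.

**Assumption 3.1 (Gaussian measurement error model).** The latent variables satisfy
$$V_j^*=\sum_{k\to j\in G}\beta_{kj}V_k^*+\sum_{k\to j\in F}t_{kj}V_k^*+U_j,$$
with independent $U_j\sim N(0,\omega_j)$ and $\omega_j>0$. The error $\boldsymbol\epsilon\sim N(0,E)$ is independent of $\mathbf V^*$, and $E$ is diagonal.

Write $\theta=(\beta,\omega)$ and let $S(\theta,t)$ be the latent covariance. The null model is
$$\mathcal M_G=\{S(\theta,0)+E:\ E\succeq0\text{ diagonal}\}.$$
Its Zariski closure $\overline{\mathcal M}_G$ is the set of symmetric matrices that satisfy every polynomial equation holding on $\mathcal M_G$.

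**Definition 3.2 (Detection order).** The set $F$ is *absorbable* if $\overline{\mathcal M}_{G\cup F}=\overline{\mathcal M}_G$. Its *detection order* is
$$m(G,F)=\min\{|F_0|:\ F_0\subseteq F\text{ is not absorbable}\},\qquad \min\emptyset=\infty .$$

Throughout, *generic* means outside a proper algebraic subset. Fix a generic $\theta_0$ and any diagonal $E_0\succ0$, and put
$$\Sigma_t=S(\theta_0,t)+E_0,\qquad D(t)=\inf_{\Gamma\in\mathcal M_G}\|\Sigma_t-\Gamma\|_{\mathrm F}.$$
Implicit constants may depend on $G,F,\theta_0,E_0$ and on the direction $v$ below.

### 3.2 Distance from the Null Model

**Theorem 3.3 (Order of contact).** The following hold for $t$ near zero.

1. **Exact absorption.** If $F$ is absorbable, then $\Sigma_t\in\mathcal M_G$. The null parameters representing $\Sigma_t$ can be chosen to converge to $(\theta_0,E_0)$ as $t\to0$.
2. **Product law.** If $F$ is not absorbable but all its proper subsets are, then
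$$D(t)\asymp\prod_{e\in F}|t_e|.$$
3. **General additions.** If $m=m(G,F)<\infty$, then $D(t)=O(\|t\|^m)$. For generic $v\in\mathbb R^F$, $D(\delta v)\asymp|\delta|^m$ as $\delta\to0$.

*Proof.* See Appendix A.3.

To absorb an edge, one changes some error variances by amounts proportional to its coefficient. If one of those vertices is the tail of a second weak edge, the change leaks along that edge at second order. That leak may in turn be absorbed, and so on. In principle an edge could be used twice, making a single edge visible only at order $t^2$. The theorem rules this out.

### 3.3 Optimal Testing without an SNR Certificate

Let $\widehat\Sigma=n^{-1}\sum_{r=1}^n\mathbf V_r\mathbf V_r^\top$. For $\alpha\in(0,1)$, let $\Psi_n$ reject when
$$\inf_{\Gamma\in\mathcal M_G}n\,\big\|\Gamma^{-1/2}\widehat\Sigma\,\Gamma^{-1/2}-I\big\|_{\mathrm F}^2>\frac{p(p+1)}{\alpha}.$$
This is the standard test of whether a confidence region misses the null model. It does not depend on $F$.

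**Theorem 3.4 (Detection threshold).** Let $m=m(G,F)$, let $v$ be generic, and let $\delta_n\to0$.

1. **Finite-sample level.** The test $\Psi_n$ has level $\alpha$ on all of $\mathcal M_G$, for every $n$.
2. **Attainment.** If $m<\infty$ and $n\delta_n^{2m}\to\infty$, its power at $\Sigma_{\delta_nv}$ tends to one.
3. **Impossibility.** Consider any tests with level $\alpha$ for all null parameters in a fixed neighborhood of $(\theta_0,E_0)$. If $m<\infty$ and $n\delta_n^{2m}\to0$, their power at $\Sigma_{\delta_nv}$ has limit superior at most $\alpha$. If $m=\infty$, their power at $\Sigma_t$ is at most $\alpha$ for every $n$ and all $t$ in a fixed neighborhood of zero.

*Proof.* See Appendix A.4.

Part 3 covers tests that assume a Loewner certificate $s_0E\preceq S(\theta,0)$, provided the inequality is strict at $(\theta_0,E_0)$.

**Corollary 3.5 (Single-edge dichotomy).** If all edges of $F$ have the same head, in particular if $|F|=1$, then $m(G,F)\in\{1,\infty\}$. All but at most $p-1$ edges $e\in\mathcal N$ have $m(G,\{e\})=1$.

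*Proof.* See Appendix A.4.

## 4 A Flow Algorithm for the Detection Order

Write $\mathrm{fa}(c)=\{c\}\cup\mathrm{pa}_G(c)$. Families are always taken in $G$. Build a network with sources $[p]\cup\{\star\}$, a relay $(c,j)$ for each $c<j$, and a sink for each edge of $\mathcal N$. Its arcs are as follows.

| From | To | Condition | Cost |
|---|---|---|---|
| source $k$ | relay $(c,j)$ | $k\to j\in G$ and $k\in\mathrm{fa}(c)$ | 0 |
| source $k$ | relay $(c,j)$ | $k\to j\in F$ and $k\in\mathrm{fa}(c)$ | 1 |
| relay $(c,j)$ | sink $i\to j$ | $i\in\mathrm{fa}(c)$ | 0 |
| source $\star$ | sink $e$ | $e\in F$ | 1 |

**Algorithm 1 (Detection order).**

1. Find a largest family of vertex-disjoint source-to-sink paths of cost zero. Let $B$ be its set of sources.
2. Return the least total cost of $|B|+1$ vertex-disjoint paths from $B\cup\{\star\}$ to sinks. Return $\infty$ if no such family exists.

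**Theorem 4.1 (Graphical criterion).** For every choice in Step 1, Algorithm 1 returns $m(G,F)$. It can be run in $O(p^4)$ operations.

*Proof.* See Appendix A.5.

## 5 Worked Examples

**One query.** Let $G$ contain every edge except $e=(p-1\to p)$, and let $F=\{e\}$. The null states that the last two variables are independent given the others, and the network has one sink. For $p=2$ the query is marginal, $B$ is empty, and $m=1$. For $p\ge3$ a path of cost zero occupies the sink, so $m=\infty$. These are the two regimes of [1].

**The four-vertex chain.** Sources 2 and 3 occupy the sinks $1\to3$ and $2\to4$. The edge $1\to4$ has order 1. Each of the other two missing edges has order $\infty$, and together they have order 2, in agreement with (1).

**Every order.** Given $m\ge1$, take a set $H$ of $\binom m2$ parentless vertices, followed by $a_0,\dots,a_{m-1}$ and then $c_1,\dots,c_m$. Let $G_m$ have the edges

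- $a_0\to a_s$ and $a_s\to c_s$ for $1\le s<m$;
- $h\to c_r$ for all $h\in H$ and $1\le r\le m$;
- $c_s\to c_r$ for $s<r$.

Put $F_m=\{a_{r-1}\to c_r:\ 1\le r\le m\}$.

**Theorem 5.1 (Infinite hierarchy).** The set $F_m$ is not absorbable in $G_m$, but every proper subset is. Hence $m(G_m,F_m)=m$, and the detection threshold is $n^{-1/(2m)}$.

*Proof.* See Appendix A.6.

## 6 Conclusion, Methodological Scope, and Limitations

Under unknown independent measurement errors, the difficulty of detecting weak edges is governed by one integer: the least number of them that the error variances cannot absorb together. The marginal and conditional regimes of a single query are the two ends of this hierarchy.

**Local and generic guarantees.** The graph is fixed, and the constants are not uniform in $p$ or $\theta_0$. Exceptional parameters or directions may have other rates. An absorbable edge with a large coefficient may still be detected through positivity of variances or an SNR certificate.

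**Gaussianity.** The impossibility statements use Gaussian laws. Higher moments may reveal absorbable edges in non-Gaussian models.

**Computation.** The exponent is computed in polynomial time. The test $\Psi_n$ requires a nonconvex fit, for which we make no complexity claim.

## References

1. M. Sajadi. Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. arXiv:2611.37736, 2026.
2. D. R. Heise. Separating reliability and stability in test-retest correlation. *Amer. Sociol. Rev.* 34, 1969.
3. K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, C. Glymour. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.
4. T. Blom, A. Klimovskaia, S. Magliacane, J. M. Mooij. An upper bound for random measurement error in causal discovery. *UAI*, 2018.
5. X. Dong, I. Ng, B. Huang, Y. Sun, S. Jin, R. Legaspi, P. Spirtes, K. Zhang. On the parameter identifiability of partially observed linear causal models. *NeurIPS*, 2024.
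6. N. Sturma, M. Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170, 2025.
7. A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli* 6, 2000.
8. R. J. Evans. Model selection and local geometry. *Ann. Statist.* 48, 2020.
9. R. Foygel, J. Draisma, M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* 40, 2012.
10. D. Leung, M. Drton, H. Hara. Identifiability of directed Gaussian graphical models with one latent source. *Electron. J. Stat.* 10, 2016.
11. S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.
12. R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.
13. H. Perfect. Independence spaces and combinatorial problems. *Proc. London Math. Soc.* 19, 1969.
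14. L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press, 1977.
15. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A: Proofs of Main Theoretical Results

### A.1 Leakage Vectors

For a positive definite matrix $S$, let $K^j(S)$ be the inverse of its leading $(j-1)\times(j-1)$ block. Let $b^j(S)$ be the vector of coefficients in the regression of variable $j$ on all earlier variables.

These coefficients and the residual variances form a global analytic coordinate system on positive definite matrices. Write the coordinates as $(\vartheta(S),\rho(S))$, where $\rho(S)\in\mathbb R^{\mathcal N}$ lists the coefficients of the missing edges. The matrix $S(\theta,0)$ has coordinates $(\theta,0)$, and at that matrix
$$K^j=\sum_{c<j}\omega_c^{-1}w_cw_c^\top .\tag{2}$$
Here $w_c$ has entry $1$ at $c$, entry $-\beta_{kc}$ at each parent $k$ of $c$, and zeros elsewhere.

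Let $I_j=\{i:\ i\to j\in\mathcal N\}$, so that $\mathbb R^{\mathcal N}=\bigoplus_j\mathbb R^{I_j}$. We call the $j$th summand *block $j$*. Let $u_e$ be the unit vector of $e\in\mathcal N$. For any $k<j$, let $g_{k\to j}(S)$ be the vector in block $j$ with entries $K^j_{ik}(S)$, $i\in I_j$. At $S(\theta,0)$ we write $g_{k\to j}(\theta)$ or simply $g_{k\to j}$, and we set
$$J_k=\sum_{j:\,k\to j\in G}\beta_{kj}\,g_{k\to j}.$$
Let $J$ be the matrix with columns $J_k$, and let $J^{\le q}$ be its projection onto blocks $1,\dots,q$.

There are finitely many minors formed from the vectors $u_e$, $g_{k\to j}$ and $J_k$, and each is a polynomial in $\beta$ and the $\omega_c^{-1}$. We require every one that is not identically zero to be nonzero at $\theta_0$. Spans and ranks below are taken at $\theta_0$. A list of these vectors that is dependent at $\theta_0$ is then dependent at every $\theta$.

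**Lemma A.1 (Exact leakage identity).** If $S$ and $\widetilde S=S+\operatorname{diag}(d)$ are positive definite, then
$$\rho(\widetilde S)=\rho(S)-\sum_kd_k\sum_{j>k}b^j_k(S)\,g_{k\to j}(\widetilde S).$$
In particular, the derivative of $\rho$ at $S(\theta,0)$ in the direction $\operatorname{diag}(d)$ is $-Jd$.

*Proof.* The two matrices have the same off-diagonal entries. On the leading $j-1$ coordinates, the normal equations therefore give
$$\widetilde S\,b^j(\widetilde S)=S\,b^j(S)=\big(\widetilde S-\operatorname{diag}(d)\big)b^j(S).$$
Multiply by $K^j(\widetilde S)$ and keep the rows in $I_j$. ∎

**Lemma A.2 (No cancellation).** Let $Y\subseteq[p]$, and let $\mathcal L$ be a list of vectors of the form $u_e$ or $g_e$ lying in blocks at most $q$. The following are equivalent.

1. The list $\mathcal L$ together with $(J_k^{\le q})_{k\in Y}$ is independent.
2. There are edges $k\to j(k)\in G$ with $j(k)\le q$, one for each $k\in Y$, such that $\mathcal L$ together with $(g_{k\to j(k)})_{k\in Y}$ is independent.

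*Proof.* The first statement implies the second by multilinearity of the exterior product. For the converse we use induction on $q$. The case $q=1$ is trivial because block 1 is the zero space.

Let $Y'=\{k:\ j(k)=q\}$. By (2), the variables $\beta_{kq}$ occur in no vector $g_e$ of a block at most $q$. View the exterior product of the first list as a polynomial in these variables. Up to sign, the coefficient of $\prod_{k\in Y'}\beta_{kq}$ is the exterior product of two lists:

- the members of $\mathcal L$ in earlier blocks, with $(J_k^{\le q-1})_{k\in Y\setminus Y'}$;
- the members of $\mathcal L$ in block $q$, with $(g_{k\to q})_{k\in Y'}$.

The former is independent by induction, and the latter by hypothesis. They occupy different blocks, so the coefficient is nonzero. ∎

The Rado–Perfect theorem [12, 13] concerns finite sets of vectors $(\mathcal S_k)_{k\in Y}$. It states that the largest number of these sets from which linearly independent representatives can be chosen is
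$$\min_{Z\subseteq Y}\Big(|Y\setminus Z|+\dim\operatorname{span}\bigcup_{k\in Z}\mathcal S_k\Big).$$
Define
$$\mathcal U_j(Z)=\operatorname{span}\{g_{k\to j}:\ k\in Z\cap\mathrm{pa}_G(j)\},\qquad \mathcal U(Z)=\bigoplus_j\mathcal U_j(Z).$$
The theorem and Lemma A.2 give
$$\operatorname{rank}\,(J_k^{\le q})_{k\in Y}=\min_{Z\subseteq Y}\Big(|Y\setminus Z|+\sum_{c\le q}\dim\mathcal U_c(Z)\Big).\tag{3}$$

### A.2 Selections and Barriers

Fix any $B\subseteq[p]$ indexing a basis of the columns of $J$. Every $Z\subseteq B$ has $\dim\mathcal U(Z)\ge|Z|$, since $\mathcal U(Z)$ contains $J_k$ for $k\in Z$. Call $Z\subseteq B$ *tight* if equality holds. In that case $J$ maps $\mathbb R^Z$ bijectively onto $\mathcal U(Z)$. A union of tight sets is tight, because
$$\dim\mathcal U(Z\cup Z')\le|Z|+|Z'|-\dim\mathcal U(Z\cap Z')\le|Z\cup Z'|.$$

For $F'\subseteq F$ we make two definitions.

- An *$(F,F')$-selection* chooses one vector $u_e$ with $e\in F$ and, for each $k\in B$, one vector $g_{k\to j}$ with $k\to j\in G\cup F'$. The $|B|+1$ chosen vectors must be independent.
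- An *$(F,F')$-barrier* is a tight set $Z$ such that $\mathcal U(Z)$ contains $u_e$ for all $e\in F$, and contains $g_e$ for all $e\in F'$ with tail in $Z$.

A selection exists if and only if no barrier exists. To see this, apply the Rado–Perfect theorem with index set $B\cup\{\star\}$, where $\star$ indexes $\{u_e:\ e\in F\}$. A subfamily whose span is too small must have the form $Z\cup\{\star\}$ and span at most $|Z|$ dimensions. This says exactly that $Z$ is a barrier.

**Lemma A.3 (The earliest edge).** Let $e^*=(a\to j)$ have the smallest head among the edges of $F$. If an $(F,F')$-barrier exists, then an $(F,F'\cup\{e^*\})$-barrier exists.

*Proof.* Let $Z$ be an $(F,F')$-barrier. Put
$$L=\{d\in\mathbb R^Z:\ J^{\le j-1}d=0\},\qquad N=\{k:\ d_k\ne0\text{ for some }d\in L\}.$$
We show that $N$ is the required barrier.

*Step 1: $N$ is an $(F,F')$-barrier.* Tightness of $Z$ gives $JL=\bigoplus_{c\ge j}\mathcal U_c(Z)$. Since $JL\subseteq\mathcal U(N)\subseteq\mathcal U(Z)$, it follows that
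$$\mathcal U_c(N)=\mathcal U_c(Z)\ \text{ for }c\ge j,\qquad \sum_{c\ge j}\dim\mathcal U_c(N)=\dim L.\tag{4}$$
The columns $(J_k^{\le j-1})_{k\in N}$ have rank $|N|-\dim L$. By the definition of $N$, deleting any one of them preserves the rank. If the minimum in (3), with $Y=N$ and $q=j-1$, were attained at a proper subset, deleting a column outside that subset would lower the rank. Hence
$$\sum_{c<j}\dim\mathcal U_c(N)=|N|-\dim L,$$
and $N$ is tight. Every edge of $F$ has head at least $j$, so (4) transfers the required containments from $Z$ to $N$.

*Step 2: if $a\in N$, then $g_{e^*}\in\mathcal U_j(N)$.* Write $K=K^j$ and $Q=Z\cap\mathrm{pa}_G(j)$. Since $u_{e^*}\in\mathcal U_j(Z)$, there is a vector $x$ supported on $Q$ with
$$(Kx)_a=1,\qquad (Kx)_i=0\ \text{ for }i\in I_j\setminus\{a\}.$$
Let $y$ be any vector supported on $I_j$ and orthogonal to $\mathcal U_j(Z)$. Then $y_a=0$, and $(Ky)_k=0$ for $k\in Q$. Thus $x$ and $y$ are right and left null vectors of the submatrix $M=K[I_j\setminus\{a\},Q]$.

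As a function of $\theta$, the matrix $M$ has constant rank near $\theta_0$. Hence $x$ extends to a smooth family of null vectors. Differentiating $Mx=0$ and multiplying by $y^\top$ gives
$$y^\top\dot Kx=0\tag{5}$$
for every directional derivative $\dot K$ with respect to $\theta$.

Choose $d\in L$ with $d_a\ne0$, and let $\Lambda=\operatorname{diag}(d_1,\dots,d_{j-1})$. Perturbing the latent covariance in the direction $\operatorname{diag}(d)$ changes $K$ at rate $-K\Lambda K$. By Lemma A.1, this perturbation has zero derivative in every missing coefficient with head below $j$. The matrix $K$ depends only on the regressions of vertices below $j$, so $-K\Lambda K$ is one of the derivatives in (5). Therefore
$$0=y^\top K\Lambda Kx=\sum_{k\in Z,\ k<j}d_k\,(Ky)_k\,(Kx)_k=d_a\,(Ky)_a .$$
In the last equality, $(Ky)_k$ vanishes when $k\in Z$ is a parent of $j$, and $(Kx)_k$ vanishes when $k$ is a nonparent other than $a$.

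It follows that $y$ is orthogonal to $g_{e^*}$. Since $y$ was arbitrary, $g_{e^*}\in\mathcal U_j(Z)=\mathcal U_j(N)$. ∎

Call $F$ *visible* if an $(F,F)$-selection exists. A selection *uses* $e\in F$ once for each of $u_e$ and $g_e$ that it chooses. The edges used by any selection form a visible set.

**Lemma A.4 (Minimal visible sets).** Let $F$ be visible with no visible proper subset.

1. Exactly one edge $e^*\in F$ has the smallest head.
2. Some selection uses each edge of $F$ exactly once.
3. Every such selection chooses $u_{e^*}$, and chooses $g_e$ for all $e\in F\setminus\{e^*\}$.

*Proof.* Let $e^*$ be any edge with the smallest head. By Lemma A.3, an $(F,F\setminus\{e^*\})$-selection exists. By minimality it uses every edge of $F$. It must therefore choose $u_{e^*}$ and use each edge exactly once. This proves part 2.

Now let $e\ne e^*$ be in $F$. Neither $F\setminus\{e\}$ nor $F\setminus\{e^*\}$ is visible, so each has a barrier. The union of these two barriers is an $(F,F\setminus\{e,e^*\})$-barrier. Lemma A.3 then gives an $(F,F\setminus\{e\})$-barrier. Hence every $(F,F)$-selection chooses $g_e$, which proves part 3.

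If $e$ also had the smallest head, the first paragraph would give a selection that avoids $g_e$. This contradiction proves part 1. ∎

### A.3 Proof of Theorem 3.3

Let $\beta^0$ be the coefficient part of $\theta_0$. Define
$$A_k(\theta,t)=\sum_{j:\,k\to j\in G}\beta^0_{kj}\,g_{k\to j}(\theta)+\sum_{j:\,k\to j\in F}t_{kj}\,g_{k\to j}(\theta),$$
$$h(\theta,t)=\Big(\sum_{e\in F}t_eu_e\Big)\wedge\bigwedge_{k\in B}A_k(\theta,t).$$

**Lemma A.5 (Reduction to an exterior product).** For generic $\theta_0$, the sets $\mathcal M_G$ and $\overline{\mathcal M}_G$ agree near $\Sigma_0$. Moreover, there are continuous functions $\theta(t)$ and $d(t)$, with $\theta(0)=\theta_0$ and $d(0)=0$, such that
$$\Gamma_t=S(\theta(t),0)+E_0-\operatorname{diag}d(t)$$
lies in $\mathcal M_G$ and satisfies $D(t)\asymp\|\Sigma_t-\Gamma_t\|_{\mathrm F}\asymp\|h(\theta(t),t)\|$ near $t=0$.

*Proof. Step 1: a chart for the null model.* We use standard facts from [15]. The Zariski closure of the image of a nonempty Euclidean open set under a polynomial map is irreducible, and its dimension is the maximal rank of the differential. Its singular locus is a proper algebraic subset. Near any other point, it is a manifold of that dimension.

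By Lemma A.1, the dimension of $\overline{\mathcal M}_G$ is $p+|G|+|B|$. This variety is invariant under adding diagonal matrices, and so is its singular locus. Hence, for generic $\theta_0$, the point $\Sigma_0$ is nonsingular for every $E_0$. Consider the map
$$(\theta,d)\longmapsto S(\theta,0)+E_0-\operatorname{diag}(d),\qquad d\in\mathbb R^B.\tag{6}$$
Its differential at $(\theta_0,0)$ is injective, because $J$ is injective on $\mathbb R^B$. It therefore parametrizes a neighborhood of $\Sigma_0$ in $\overline{\mathcal M}_G$. Since $E_0\succ0$, a small such neighborhood lies in $\mathcal M_G$.

*Step 2: distance as a residual.* Put $r(d,t)=\rho\big(S(\theta_0,t)+\operatorname{diag}(d)\big)$ for $d\in\mathbb R^B$. Choose a set $R$ of $|B|$ rows for which $J[R,B]$ is invertible. The implicit function theorem gives $d(t)$ with $r_R(d(t),t)=0$. Set
$$\widetilde S_t=S(\theta_0,t)+\operatorname{diag}d(t),\qquad \theta(t)=\vartheta(\widetilde S_t),\qquad r(t)=\rho(\widetilde S_t).$$
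Then $\Sigma_t-\Gamma_t=\widetilde S_t-S(\theta(t),0)$ has norm comparable to $\|r(t)\|$. In particular, $D(t)=O(\|r(t)\|)$.

Conversely, for small $t$, a nearest null point has the form (6) with parameters $(\theta',d')$ near $(\theta_0,0)$. Thus $\|r(d',t)\|=O(D(t))$. Local invertibility of $r_R(\cdot,t)$ gives $\|d'-d(t)\|=O(D(t))$, and hence $\|r(t)\|=O(D(t))$.

*Step 3: the residual as an exterior product.* Apply Lemma A.1 to $S(\theta_0,t)$ and $\widetilde S_t$. Replacing $g_e(\widetilde S_t)$ by $g_e(\theta(t))$ changes it by $O(\|r(t)\|)$. Therefore
$$\sum_{e\in F}t_eu_e-\sum_{k\in B}d_k(t)A_k(\theta(t),t)=r(t)+O\big(\|d(t)\|\,\|r(t)\|\big).$$
Take the exterior product with the vectors $A_k(\theta(t),t)$, which converge to $J_k$. This gives
$$h(\theta(t),t)=r(t)\wedge\bigwedge_{k\in B}J_k+o(\|r(t)\|).$$
The linear map $z\mapsto z\wedge\bigwedge_{k\in B}J_k$ is injective on $\{z:\ z_R=0\}$, because $J[R,B]$ is invertible. Hence $\|h(\theta(t),t)\|\asymp\|r(t)\|$. ∎

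*Proof of Theorem 3.3.* We first prove the theorem with "not visible" in place of "absorbable".

Expand $h$ by multilinearity. Dependent choices of vectors contribute zero at every $\theta$, so only selections remain. Each selection contributes a monomial in $t$ that records the edges it uses.

If $F$ is not visible, then $h\equiv0$. Lemma A.5 gives $\Sigma_t=\Gamma_t$, which is part 1.

Next let $F_0\subseteq F$ be a minimal visible set, with earliest edge $e^*$. By Lemma A.4, the tails of the edges in $F_0\setminus\{e^*\}$ are distinct and form a set $T\subseteq B$. The same lemma shows that the coefficient of $\prod_{e\in F_0}t_e$ in $h(\theta_0,t)$ is
$$\pm\,u_{e^*}\wedge\bigwedge_{e\in F_0\setminus\{e^*\}}g_e\wedge\bigwedge_{k\in B\setminus T}J_k .\tag{7}$$
This is nonzero by Lemma A.4(2) and Lemma A.2.

If $F=F_0$, every selection uses every edge. Then $h(\theta,t)$ equals $\prod_{e\in F}t_e$ times a continuous function whose value at $(\theta_0,0)$ is (7). Lemma A.5 gives part 2.

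In general, let $m$ be the least size of a visible subset of $F$. Every monomial of $h$ has degree at least $m$, so $D(t)=O(\|t\|^m)$. The degree-$m$ part $h_m(\theta_0,\cdot)$ is a nonzero polynomial by (7), and
$$h(\theta(\delta v),\delta v)=\delta^m\big(h_m(\theta_0,v)+o(1)\big).$$
Part 3 follows for all $v$ with $h_m(\theta_0,v)\ne0$.

It remains to show that $F$ is absorbable exactly when it is not visible. Suppose $F$ is not visible. A polynomial vanishing on $\mathcal M_G$ then vanishes at $S(\theta,t)+E$ for generic $\theta$, all diagonal $E\succ0$ and all small $t$. It therefore vanishes identically in $(\theta,t,E)$, so $F$ is absorbable. If $F$ is visible, then $D(t)>0$ for some arbitrarily small $t$. The first assertion of Lemma A.5 gives $\Sigma_t\notin\overline{\mathcal M}_G$, so $F$ is not absorbable. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* For Gaussian data with covariance $\Sigma$,
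$$\mathbb E\Big[n\,\big\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\big\|_{\mathrm F}^2\Big]=p(p+1).$$
Under the null we may take $\Gamma=\Sigma$, and Markov's inequality gives part 1.

If the test accepts, some $\Gamma\in\mathcal M_G$ satisfies $\|\Gamma^{-1/2}\widehat\Sigma\,\Gamma^{-1/2}-I\|_{\mathrm F}\le C/\sqrt n$, where $C$ depends only on $p$ and $\alpha$. For large $n$ this implies $\Gamma\preceq2\widehat\Sigma$, and hence
$$\|\widehat\Sigma-\Gamma\|_{\mathrm F}\le2C\|\widehat\Sigma\|_{\mathrm{op}}/\sqrt n .$$
Under the alternative, $\|\widehat\Sigma-\Sigma_{\delta_nv}\|_{\mathrm F}=O_P(n^{-1/2})$. On acceptance, $\sqrt n\,D(\delta_nv)$ is therefore at most a quantity that is bounded in probability. By Theorem 3.3 it tends to infinity, which proves part 2.

For part 3, the parameters of $\Gamma_t$ lie in the given neighborhood when $t$ is small. Near $\Sigma_0$, the Kullback–Leibler divergence between the $n$-sample laws of $\Sigma_t$ and $\Gamma_t$ is $O(n\|\Sigma_t-\Gamma_t\|_{\mathrm F}^2)$. By Pinsker's inequality and Lemma A.5, the power is at most $\alpha+O(\sqrt n\,D(t))$. Both claims now follow from Theorem 3.3. ∎

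*Proof of Corollary 3.5.* If all heads agree, Lemma A.4(1) forces every minimal visible subset to be a singleton. If $\{e\}$ is absorbable, it has a barrier $Z$, so $u_e\in\mathcal U(Z)=J\mathbb R^Z$. The range of $J$ contains at most $\operatorname{rank}J$ coordinate vectors, and $\operatorname{rank}J\le p-1$ because $J_p=0$. ∎

### A.5 Proof of Theorem 4.1

Let $W$ have rows $w_c^\top$. For subsets $T,Y\subseteq[j-1]$ of equal size, (2) and the Cauchy–Binet formula give
$$\det K^j[T,Y]=\sum_{C\subseteq[j-1],\ |C|=|Y|}\Big(\prod_{c\in C}\omega_c^{-1}\Big)\det W[C,T]\,\det W[C,Y].$$
Terms with different $C$ cannot cancel. The polynomial $\det W[C,T]$ is nonzero exactly when some bijection $\pi:C\to T$ has $\pi(c)\in\mathrm{fa}(c)$ for all $c$, because distinct bijections give distinct monomials. The same holds with $Y$ in place of $T$.

Now suppose that $k\to j\in G\cup F$ for all $k\in Y$. By the preceding paragraph, $(g_{k\to j})_{k\in Y}$ is independent exactly when $Y$ can be joined to sinks by vertex-disjoint paths through the relays $(c,j)$. For an edge $e$ with head $j$, the list stays independent after adding $u_e$ exactly when the paths can avoid the sink $e$.

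Different blocks have disjoint relays and sinks. By Lemma A.2, Step 1 therefore returns a column basis $B$ of $J$. Each path family in Step 2 determines an $(F,F)$-selection, and every selection arises in this way. The cost is the number of uses of edges of $F$. It is always at least $m(G,F)$, because the edges used form a visible set. Lemma A.4(2), applied to a smallest visible subset, gives equality. If $F$ is not visible, no path family exists.

The network has $O(p^3)$ arcs. Step 1 needs at most $p$ augmentations. Its flow has cost zero, so Step 2 needs one shortest augmenting path with arc costs in $\{0,1\}$. The total work is $O(p^4)$. ∎

### A.6 Proof of Theorem 5.1

Let $\mathcal H$ be the span of the $\binom m2$ vectors $u_{a_s\to c_r}$ with $1\le s<r\le m$. Formula (2) gives the following.

- The vectors $g_{h\to c_r}$, for $h\in H$, and $g_{c_s\to c_r}$ lie in $\mathcal H$. For $1\le s<r$, the entry of $g_{h\to c_r}$ at $a_s$ is $\omega_{c_s}^{-1}\beta_{a_sc_s}\beta_{hc_s}$.
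- For $1\le s<m$, the vector $g_{a_s\to c_s}$ is a nonzero multiple of $u_{a_0\to c_s}$.
- For $r\ge2$, the vector $g_{a_{r-1}\to c_r}$ is supported on $\{a_0,a_{r-1}\}$, and its entry at $a_0$ is nonzero.
- The column $J_{a_0}$ lies in the blocks $a_1,\dots,a_{m-1}$.

Partition $H$ by assigning $r-1$ of its vertices to block $c_r$. In that block their vectors form a square matrix of distinct indeterminates $\beta_{hc_s}$, up to nonzero row factors. The assigned vectors are therefore a basis of $\mathcal H$, and $\mathcal U(H)=\mathcal H$. By Lemma A.2 we may take $B=H\cup\{a_1,\dots,a_{m-1}\}$, together with $a_0$ if $J_{a_0}\ne0$.

To see that $F_m$ is visible, choose the assigned vectors of $H$, the vector $u_{a_0\to c_1}$, and $g_{a_{r-1}\to c_r}$ for $2\le r\le m$. If $a_0\in B$, also choose a nonzero $g_{a_0\to a_s}$. In each block $c_r$, exactly one chosen vector has a nonzero entry at $a_0$, and the others are independent. This is a selection.

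Now delete $a_{s-1}\to c_s$ from $F_m$, and put $Z=H\cup\{a_1,\dots,a_{s-1}\}$. Then
$$\mathcal U(Z)=\mathcal H\oplus\operatorname{span}\{u_{a_0\to c_r}:\ r<s\},$$
so $Z$ is tight. This space contains $u_e$ for every remaining edge $e$. The remaining edges with tail in $Z$ are $a_{r-1}\to c_r$ for $2\le r<s$, and their vectors $g_e$ also lie in $\mathcal U(Z)$. Hence $Z$ is a barrier. Since $s$ was arbitrary, every proper subset of $F_m$ is absorbable. ∎
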